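# Search Costs No More Than Proof: Optimal Approximation Trade-offs for Submodular Maximization under Every Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Filtered search (Chen, Chen and Weinberger, 2015) lets the user of a submodular maximization algorithm request any approximation ratio $\alpha$ under any down-closed constraint. We characterize how many function evaluations such a request requires. Let $C_\alpha$ be the worst-case number of values that someone who already knows the objective must reveal to *prove* a bound on its optimum within a factor $1/\alpha$. For every constraint on $n$ elements, we give a randomized search that always returns an $(\alpha-\varepsilon)$-approximation after $O(n^3C_\alpha/\varepsilon)$ evaluations in expectation. Every algorithm that always achieves $\alpha$ needs $C_\alpha-1$. Fractional proofs likewise characterize algorithms whose guarantee holds in expectation. For every matroid $\mathcal F$ of rank $k$, with monotone or non-monotone objectives, we show that the cost is $|\mathcal F|^{\max\{0,\,1-e(1-\alpha)\}\pm\varepsilon}$ up to factors $2^{O(k)}n^{O(1)}$. The same formula holds for every knapsack with monotone objectives. Finally, the equivalence of search and proof fails on individual instances, even when a near-optimal solution is given.

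## 1 Introduction

Sensor placement, summarization and data selection all lead to the problem

$$\text{maximize } g(S)\quad\text{subject to } S\in\mathcal F, \tag{1}$$

where $g:2^U\to[0,\infty)$ is *submodular*: the gain $g(j|S)=g(S\cup\{j\})-g(S)$ does not increase as $S\not\ni j$ grows. The family $\mathcal F$ is known, is closed under taking subsets, and contains all singletons. The objective is available through value queries. We write $n=|U|$, $k=\max_{S\in\mathcal F}|S|$ and $g^*=\max_{S\in\mathcal F}g(S)$.

Most work on (1) seeks the best ratio at polynomial cost for one type of constraint. This ratio is $1-1/e$ for monotone objectives under a matroid or knapsack constraint (Nemhauser and Wolsey, 1978; Calinescu et al., 2011; Sviridenko, 2004). It is $1/2$ for general objectives without constraints (Feige et al., 2011; Buchbinder et al., 2015).

Chen et al. (2015) asked for one framework that handles every constraint and lets the user pay for any ratio $\alpha$. Their filtered search (FS) is a best-first search, guided by a heuristic upper bound, that always achieves the requested ratio. They did not determine what a ratio should cost. One would not expect a good heuristic to settle this. Almost perfect heuristics can leave $A^*$ with exponential work (Helmert and Röger, 2008), and estimating an optimum can be easier than approaching it (Feige and Jozeph, 2015).

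We show that for (1), bounding the optimum is the whole difficulty. Let $C_\alpha$ be the worst-case size of the shortest proof that the optimum is at most $g^*/\alpha$. Let $Z_\alpha$ be the least worst-case expected number of queries of an algorithm that always achieves ratio $\alpha$. Our main result, Theorem 1, is that for every $\mathcal F$ and every $\alpha$,

$$C_\alpha-1\le Z_\alpha\qquad\text{and}\qquad Z_{\alpha-\varepsilon}=O(n^3/\varepsilon)\cdot C_\alpha .$$

The dependence on $C_\alpha$ is linear, so exponential rates of growth are preserved. In particular, *any* admissible heuristic that estimates $g^*$ within a factor $1/\alpha$ yields a search that costs as much as polynomially many calls to it. The heuristic need not produce a solution, or estimate anything beyond the initial state. Theorem 2 gives a corresponding characterization of all randomized algorithms.

Theorem 3 evaluates the trade-off for every matroid and knapsack. Theorem 4 shows that optimality constraint by constraint cannot be strengthened to optimality instance by instance.

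Our measure is the number of queries, the measure in which the classical lower bounds are proved. The general search may do an enormous amount of computation between queries. We bound running time only for monotone objectives under matroid and knapsack constraints.

## 2 The Minimax Filtered Search Framework

Fix a family $\mathcal D$ of sets that may be queried, with $\mathcal F\subseteq\mathcal D\subseteq2^U$. Write $v_0(g)=\max_{|S|\le1}g(S)$.

**Definition 1 (Regular class).** A convex cone $\mathcal K$ of non-negative set functions is *$\Lambda$-regular* if it contains all non-negative monotone submodular functions, and $g(S)\le\Lambda v_0(g)$ for all $g\in\mathcal K$ and $S\in\mathcal D$.

The non-negative submodular functions are $n$-regular. So are the monotone ones among them, and so are the non-negative subadditive functions. With $\mathcal D=\mathcal F$, the functions of submodularity ratio $\gamma\in(0,1]$ in the sense of Chen et al. (2015, Definition 5) are $(n/\gamma)$-regular. We fix a regular class $\mathcal K$ and a ratio $\alpha\in(0,1]$.

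### 2.1 Heuristics and Proofs

Once $g$ is known on $Q\subseteq\mathcal D$, the best valid upper bound on the value of a state $T$ is

$$h_Q(T)=\sup\{g'(T): g'\in\mathcal K,\ g'=g\text{ on }Q\}.$$

**Definition 2 (Proof size).** An *$\alpha$-rival* of $g$ is a function $g'\in\mathcal K$ with $\alpha g'^*>g^*$. A family $Q\subseteq\mathcal D$ is an *$\alpha$-proof* for $g$ if every $\alpha$-rival differs from $g$ somewhere on $Q$. Equivalently, $h_Q(T)\le g^*/\alpha$ for all $T\in\mathcal F$. Let $C_\alpha(g)$ be the least size of an $\alpha$-proof, and let $C_\alpha=\max_{g\in\mathcal K}C_\alpha(g)$.

We have $1\le C_\alpha\le|\mathcal F|$. If a deterministic heuristic returns a number in $[g^*,g^*/\alpha]$ for every $g\in\mathcal K$, its queries form an $\alpha$-proof.

Call an algorithm *$\alpha$-safe* if, for every $g\in\mathcal K$, it returns with probability one a feasible $X$ with $g(X)\ge\alpha g^*$. For submodular objectives, FS is $\alpha$-safe. The quantity $Z_\alpha$ is the infimum, over $\alpha$-safe algorithms, of the worst-case expected number of queries.

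**Lemma 1.** *On input $g$, an $\alpha$-safe algorithm makes at least $C_\alpha(g)-1$ queries with probability one.*

**Proof:** Consider a sequence of queries and an output $X$ that have positive probability on $g$. They have the same probability on any $g'\in\mathcal K$ that agrees with $g$ on these queries and on $X$. Hence $\alpha g'^*\le g'(X)=g(X)\le g^*$. So the queries together with $X$ form an $\alpha$-proof. ■

### 2.2 Optimality of the Search

Algorithm 1 keeps an incumbent solution and a list $L$ of states that are not yet ruled out. Each round queries one random batch of sets. The distribution $\pi_L$ of the batch, constructed in Lemma 4, does not depend on $g$.

> **Algorithm 1: Minimax filtered search (MFS)**
>
> Input: $\mathcal F$, $0<\varepsilon<\alpha\le 1$, and an oracle for $g$.
>
> 1. Query all sets of size at most one. Make the best the incumbent, with value $v$. If $v=0$, return it.
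> 2. Set $L=\mathcal F$.
> 3. While $L\ne\emptyset$:
>    - Draw $(Q,X)$ from $\pi_L$. Query $X$ and all sets in $Q$.
>    - If $g(X)>v$, make $X$ the incumbent and set $v=g(X)$.
>    - Delete from $L$ every $T$ with $h_Q(T)\le v/(\alpha-\varepsilon)$.
> 4. Return the incumbent.

The obstacle is that a short proof depends on the unknown $g$. We first show that proofs can be given a margin. The margin is a convex function of $g$, which lets us exchange the order of "for every $g$" and "there is a proof". Put

$$\psi(S)=1-\frac12\Big(1-\frac{|S|}{n+1}\Big)^2,\qquad \delta=\frac1{4(n+1)^2}.$$

Note that $1/2\le\psi<1$.

**Lemma 2.** *If $|r(S)|\le\delta$ for all $S\subseteq U$, then $\psi+r$ is non-negative, monotone and submodular. In particular, it lies in $\mathcal K$.*

**Proof:** The marginal gains of $\psi$ are at least $6\delta$, and $\psi(j|S)-\psi(j|S\cup\{i\})=4\delta$ for distinct $i,j\notin S$. Adding $r$ changes a value by at most $\delta$, a gain by at most $2\delta$, and a difference of gains by at most $4\delta$. ■

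For non-empty $Q\subseteq\mathcal D$ and $T\in\mathcal F$, define the *margin*

$$d_Q(g,T)=\inf\Big\{\max_{S\in Q}|g'(S)-g(S)|:\ g'\in\mathcal K,\ g'(T)\ge1\Big\}.$$

It has three properties:

- It is convex in $g$, being the distance to a convex set in a seminorm.
- It is at most $2$ for $g\in\mathcal K$, as the choice $g'=g+2\psi$ shows.
- If it is positive, then $h_Q(T)\le1$.

**Lemma 3.** *For every $g\in\mathcal K$ there is a $Q$ with $1\le|Q|\le C_\alpha$ such that $d_Q(g,T)\ge\delta(\alpha-g^*)$ for all $T\in\mathcal F$.*

**Proof:** We may assume $t=\alpha-g^*>0$. The function $g_0=g+t\psi\in\mathcal K$ has $g_0^*<\alpha$. Let $Q$ be a smallest $\alpha$-proof for $g_0$.

Suppose that some $g'\in\mathcal K$ and $T\in\mathcal F$ have $g'(T)\ge1$ and $|g'-g|\le\delta t$ on $Q$. Let $r=(g-g')/t$ on $Q$ and $r=0$ elsewhere. By Lemma 2, the function $g''=g'+t(\psi+r)$ lies in $\mathcal K$ and has $g''(T)\ge1$. It is therefore an $\alpha$-rival of $g_0$. But $g''=g_0$ on $Q$, a contradiction. ■

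**Lemma 4.** *For every non-empty $L\subseteq\mathcal F$ there is a distribution $\pi_L$ on pairs $(Q,X)$, with $1\le|Q|\le C_\alpha$ and $X\in\mathcal F$, such that for all $g\in\mathcal K$ simultaneously,*

$$\mathbb E_{(Q,X)\sim\pi_L}\Big[g(X)+\frac1{\delta|L|}\sum_{T\in L}d_Q(g,T)\Big]\ge\alpha. \tag{2}$$

**Proof:** There are finitely many pairs $a=(Q,X)$. Let $u_a(g)$ be the expression in brackets, which is convex in $g$. Taking $Q$ from Lemma 3 and $X$ optimal shows that $\max_a u_a(g)\ge\alpha$ for every $g\in\mathcal K$.

The set

$$Y=\{y:\ \text{some }g\in\mathcal K\text{ has }y_a\ge u_a(g)\text{ for all }a\}$$

is thus convex and disjoint from the open convex set $O=\{y:y_a<\alpha\text{ for all }a\}$. So some $\pi\ne0$ satisfies $\inf_{y\in Y}\pi\cdot y\ge\sup_{y\in O}\pi\cdot y$. The supremum is finite, which forces $\pi\ge0$. Scale $\pi$ to a probability vector. The supremum then equals $\alpha$, and (2) follows. ■

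**Theorem 1.** *For every down-closed $\mathcal F$, every $\Lambda$-regular class and all $0<\varepsilon<\alpha\le1$, Algorithm 1 is $(\alpha-\varepsilon)$-safe. Its expected number of rounds is at most*

$$N=\frac{\Lambda+8(n+1)^2(1+\ln|\mathcal F|)}{\varepsilon}.$$

*Consequently $Z_\alpha\ge C_\alpha-1$ and $Z_{\alpha-\varepsilon}\le n+1+N(C_\alpha+1)$.*

**Proof:** The lower bound is Lemma 1. Put $\beta=\alpha-\varepsilon$ and $v_0=v_0(g)$. If $v_0=0$ then $g^*=0$, so assume $v_0>0$. A deleted state has $g(T)\le h_Q(T)\le v/\beta$, and $v$ never decreases. Hence $v\ge\beta g^*$ once $L$ is empty.

Consider a round that takes $(v,L)$ to $(v',L')$. Apply (2) to $\hat g=\beta g/v\in\mathcal K$. For the first term,

$$\hat g(X)\le\beta v'/v\le\beta+(v'-v)/v_0 .$$

For the second, each $T\in L$ with $d_Q(\hat g,T)>0$ has $h_Q(T)\le v/\beta\le v'/\beta$, so it is deleted. Since margins are at most $2$, we obtain, conditionally on all earlier rounds,

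$$\mathbb E\Big[\frac{v'-v}{v_0}+\frac2\delta\cdot\frac{|L|-|L'|}{|L|}\Big]\ge\varepsilon. \tag{3}$$

Define the potential

$$\Phi=\frac{g^*-v}{v_0}+\frac2\delta\sum_{i=1}^{|L|}\frac1i .$$

It is non-negative and starts at no more than $\varepsilon N$. By (3), each round lowers it by at least $\varepsilon$ in conditional expectation. The expected number of rounds is therefore at most $N$. Each round makes at most $C_\alpha+1$ queries. ■

**Special cases.** For submodular objectives, $N=O(n^3/\varepsilon)$. The queries of a round can be made in parallel, so polynomially many expected rounds suffice even when $C_\alpha$ is exponential. Interleaving the runs for $\alpha=2\varepsilon,3\varepsilon,\dots$ gives an anytime algorithm, at a further factor $1/\varepsilon$.

The search can also be tuned to a workload. Let $\mathcal G\subseteq\mathcal K$ be a convex cone containing $\psi$. The proofs above remain valid when $g$ ranges over $\mathcal G$, the functions $g'$ range over $\mathcal K$, and $C_\alpha$ is replaced by $\max_{g\in\mathcal G}C_\alpha(g)$. The resulting search has the smaller cost on $\mathcal G$, and it never returns a wrong answer on $\mathcal K$.

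### 2.3 Guarantees in Expectation

Let $R_\alpha$ be the least worst-case number of queries of a randomized algorithm whose feasible output satisfies $\mathbb E\,g(X)\ge\alpha g^*$ for all $g\in\mathcal K$.

**Definition 3 (Fractional proof size).** A *fractional $\alpha$-proof* for $g$ is a weighting $\xi:\mathcal D\to[0,\infty)$ such that $\sum_{S:g'(S)\ne g(S)}\xi(S)\ge1$ for every $\alpha$-rival $g'$. Let $\tilde C_\alpha(g)$ be its least total weight, and let $\tilde C_\alpha=\sup_{g\in\mathcal K}\tilde C_\alpha(g)$.

Clearly $1\le\tilde C_\alpha(g)\le C_\alpha(g)$. There are finitely many patterns of disagreement, so linear programming duality gives

$$\frac1{\tilde C_\alpha(g)}=\min_\nu\ \max_{S\in\mathcal D}\ \Pr_{g'\sim\nu}[g'(S)\ne g(S)], \tag{4}$$

where $\nu$ ranges over finitely supported distributions on $\alpha$-rivals. The right side describes the usual way to prove a lower bound: plant a better solution that each single query is unlikely to notice. The next theorem shows that this method is complete for every constraint.

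**Theorem 2.** *Under the hypotheses of Theorem 1,*

$$R_\alpha\ge\varepsilon\,\tilde C_{\alpha-\varepsilon}-1\qquad\text{and}\qquad R_{\alpha-\varepsilon}\le\mathrm{poly}(n,\Lambda,1/\varepsilon)\cdot\tilde C_\alpha .$$

**Proof:** For the lower bound, let $p(S)$ be the probability that an optimal algorithm queries or outputs $S$ on input $g$. Then $\sum_Sp(S)\le R_\alpha+1$. Let $g'$ be an $(\alpha-\varepsilon)$-rival, and put $P=\sum_{S:g'(S)\ne g(S)}p(S)$. With probability at least $1-P$, the run on $g'$ coincides with the run on $g$ and obtains value at most $g^*<(\alpha-\varepsilon)g'^*$. Hence $\alpha\le\alpha-\varepsilon+P$. So $p/\varepsilon$ is a fractional $(\alpha-\varepsilon)$-proof.

For the upper bound we use the information argument of Russo and Van Roy (2016). Put $\eta=\varepsilon/3$, and first consider objectives with $1\le g^*\le2$. Their values on $\mathcal D$ are at most $M=2\Lambda$. Replace each answer $g(S)$ by an independent coin with bias $g(S)/M$.

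Fix a finitely supported prior on these objectives, and let the random variable $T$ be an optimal set of $g$. Given the coins seen so far, let $\bar g$ be the posterior mean of $g$, and let $g_T$ be the posterior mean given also $T$. Both lie in $\mathcal K$, and $g_T(T)\ge1$.

If $\bar g^*\ge\alpha-\eta$, stop and output a maximizer of $\bar g$. Otherwise $g_0=\bar g+\eta\psi$ has $g_0^*<\alpha$. Let $r_T=(\bar g-g_T)/\eta$ wherever this is at most $\delta$ in absolute value, and $r_T=0$ elsewhere. By Lemma 2, $g_T+\eta(\psi+r_T)$ is an $\alpha$-rival of $g_0$. It differs from $g_0$ only where $|g_T-\bar g|>\eta\delta$. An optimal fractional proof $\xi$ for $g_0$ therefore satisfies

$$\sum_S\xi(S)\,\big(g_T(S)-\bar g(S)\big)^2\ge\eta^2\delta^2$$

for every $T$ in the posterior support. Averaging over $T$ gives an $S\in\mathcal D$ with $\mathbb E_T(g_T(S)-\bar g(S))^2\ge\eta^2\delta^2/\tilde C_\alpha$. Query this $S$. By Pinsker's inequality, the conditional mutual information between the coin and $T$ is at least

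$$I=\frac{2\eta^2\delta^2}{M^2\tilde C_\alpha}.$$

Allow $N'=\lceil\ln|\mathcal F|/(I\eta)\rceil$ queries. If all are used with probability $p$, the chain rule gives $pN'I\le\ln|\mathcal F|$, so $p\le\eta$. The expected output value is thus at least $(1-\eta)(\alpha-\eta)\ge\alpha-2\eta$.

There are finitely many decision trees of depth $N'$ with binary answers, and we have found a good one for every prior. Apply the separation argument of Lemma 4 to the convex hull of the objectives' payoff vectors, indexed by trees. It gives one distribution on trees with expected value at least $\alpha-2\eta$ whenever $1\le g^*\le2$.

For a general objective with $v_0>0$, run this algorithm on $g/\tau$ for each $\tau=(1+\eta)^iv_0\le\Lambda v_0$, $i\ge0$, capping biases at $1$. Return the best output. Some $\tau$ satisfies $\tau\le g^*<(1+\eta)\tau$, so the ratio is at least $(\alpha-2\eta)/(1+\eta)\ge\alpha-\varepsilon$. ■

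**Corollary 1.** *Suppose a randomized heuristic makes $m$ queries and, for every $g\in\mathcal K$, returns a number in $[g^*,g^*/\alpha]$ with probability at least $2/3$. Then $R_{\alpha-\varepsilon}\le\mathrm{poly}(n,\Lambda,1/\varepsilon)\cdot m$.*

**Proof:** The target intervals of $g$ and of any $\alpha$-rival are disjoint. So on input $g$, the heuristic queries a set where the two differ with probability at least $1/3$. Three times its query probabilities form a fractional proof, and $\tilde C_\alpha\le3m$. ■

## 3 The Trade-off for Matroids and Knapsacks

From now on $\mathcal D=2^U$. Put

$$q=q(\alpha)=\max\{0,\ 1-e(1-\alpha)\}.$$

We write $\Gamma$ for any factor $2^{O(k)}n^{O(1)}$ whose constants depend only on $\varepsilon$.

**Theorem 3.** *Let $\mathcal F$ be any matroid or knapsack constraint, with $\mathcal K$ the non-negative monotone submodular functions. Alternatively, let $\mathcal F$ be any matroid, with $\mathcal K$ all non-negative submodular functions. For all $\alpha\in(0,1]$ and $\varepsilon\in(0,1)$,*

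$$|\mathcal F|^{q-\varepsilon}/\Gamma\ \le\ \tilde C_\alpha\ \le\ C_\alpha\ \le\ \Gamma\,|\mathcal F|^{q+\varepsilon}. \tag{5}$$

*The outer bounds also hold for $Z_\alpha+1$ and $R_\alpha+1$. In the monotone case, a deterministic algorithm achieves ratio $\alpha$ in time $\Gamma|\mathcal F|^{q+\varepsilon}$.*

The exponent is thus determined whenever $\log|\mathcal F|$ is large compared with $k+\log n$. The claim about $Z_\alpha$ and $R_\alpha$ follows from (5) and Theorems 1 and 2, because $q$ is Lipschitz and exhaustive search covers $\alpha$ near $1$. We prove (5) by weighting each element according to how hard it is to guess.

**Lemma 5.** *Every matroid or knapsack constraint has weights $w_j\ge0$ and a number $W\ge 0$ such that*

$$w(T)\le W\ \text{ for all }T\in\mathcal F,\qquad \sum_je^{-w_j}\le5k,\qquad |\mathcal F|\ge\frac{e^W}{2n}.$$

**Proof:** *Matroid constraints.* We use the principal partition (see Fujishige, 1980), which can be computed in polynomial time. Choose a non-empty set $U_1$ maximizing size divided by rank, contract it, and repeat. Each chosen set is closed, so no loops arise. Let $U_i$ have rank $k_i$ when chosen, and put $d_i=|U_i|/k_i$. Then $d_1\ge d_2\ge\dots\ge1$.

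Set $w_j=\ln d_i$ on $U_i$ and $W=\sum_ik_i\ln d_i$. An independent set has at most $k_1+\dots+k_i$ elements in $U_1\cup\dots\cup U_i$, so its weight is at most $W$. Also $\sum_je^{-w_j}=k$.

In the minor on $U_i$, a set of rank $t$ has at most $d_it$ elements. So an independent $t$-set has at least $d_i(k_i-t)$ extensions, and the minor has at least $d_i^{k_i}$ bases. Taking one base from each minor gives $|\mathcal F|\ge e^W$.

*Knapsack constraints.* Let the costs be $c_j\ge0$ and the budget $K$. If $n\le5k$, take $w=0$ and $W=0$. Otherwise, since at most $k$ costs vanish, some $\lambda>0$ has $\sum_je^{-\lambda c_j}=5k$. Take $w=\lambda c$ and $W=\lambda K$.

Sample each $j$ independently with probability $e^{-w_j}$. By Chebyshev's inequality, with probability at least $1/2$ the sample has more than $k$ elements, and hence contains a minimal infeasible set. There are at most $n|\mathcal F|$ such sets. Each lies in the sample with probability at most $e^{-W}$. So $n|\mathcal F|e^{-W}\ge1/2$. ■

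We will repeatedly use the consequence

$$\#\{A\subseteq U:w(A)\le t\}\le e^t\prod_j(1+e^{-w_j})\le e^{t+5k}. \tag{6}$$

### 3.1 Upper Bounds

Put $\sigma=q+\varepsilon$ and $\eta=\varepsilon/(2e)$. If $\sigma>1$, exhaustive search suffices, so assume $\sigma\le1$. Then

$$1-(1-\sigma)/e\ge\alpha+2\eta. \tag{7}$$

Let $\mathcal E$ consist of the feasible sets that have weight at most $\sigma W$ after removing at most one element. By (6) and Lemma 5, $|\mathcal E|\le\Gamma|\mathcal F|^\sigma$.

**Lemma 6.** *For every non-negative submodular $g$ and $T\in\mathcal F$, some $A\in\mathcal E$ has $A\subseteq T$ and $g(A)\ge\sigma g(T)$.*

**Proof:** Insert the elements of $T$ in a fixed order, and let $a_j$ be the gain of $j$. By submodularity, $g(A)\ge g(\emptyset)+a(A)$ for all $A\subseteq T$, with equality at $T$.

Sort $T^+=\{j\in T:a_j>0\}$ by increasing $w_j/a_j$. Let $A$ be the shortest prefix with $a(A)\ge\sigma a(T^+)$. Then $g(A)\ge\sigma g(T)$. If $A\ne\emptyset$, the preceding prefix $A'$ has $w(A')\le w(T^+)\,a(A')/a(T^+)\le\sigma W$. ■

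**Monotone objectives.** List $\mathcal E$ by depth-first search. Complete each $A\in\mathcal E$ by a deterministic polynomial-time $(1-1/e-\eta)$-approximation for $g(A\cup\cdot)-g(A)$ under the residual constraint. Such algorithms exist for matroids (Buchbinder and Feldman, 2024) and for knapsacks (Sviridenko, 2004).

Apply Lemma 6 to an optimal $T$. By (7), the completion of the resulting $A$ has value at least

$$g(A)+(1-1/e-\eta)(g^*-g(A))\ge\alpha g^*.$$

This proves the running time claim, and Lemma 1 bounds $C_\alpha$.

**Non-monotone objectives.** Here we only need to exhibit a proof, with $g$ known. We build it from the modular bounds that also underlie FS:

$$B_S(T)=g(S)+\sum_{j\in T\setminus S}g(j|S).$$

Any submodular $g'$ that agrees with $g$ on $S$ and its one-element extensions satisfies $g'(S\cup T)\le B_S(T)$.

**Lemma 7.** *Let $\mathcal F$ be a matroid, $A\in\mathcal F$ and $A\subseteq V\subseteq U$. There is a family $\mathcal S(A,V)$ of at most $n+2$ subsets of $V$, each of size at most $k/\eta$, with the following property. For every $T\in\mathcal F$ with $A\subseteq T\subseteq V$, some $S\in\mathcal S(A,V)$ satisfies*

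$$(1-\eta)(1-1/e)\,B_S(T)\le g^*-g(A)/e. \tag{8}$$

**Proof:** We use the Poisson clock argument of Calinescu et al. (2007). Take any distribution on these sets $T$, with marginals $x$. Independently of $T$, let $S_t$ contain $A$, and contain each other $j$ independently with probability $1-e^{-tx_j}$. For $\rho(t)=\mathbb E\,g(S_t)$, differentiation gives $\mathbb E\,B_{S_t}(T)=\rho(t)+\rho'(t)$.

The marginals of $S_1$ are at most $x$, so they lie in the matroid polytope. Every product distribution with marginals in this polytope has expected value at most $g^*$, by pipage rounding (Vondrák, 2013). Hence $\rho(1)\le g^*$. Drawing $t\in[0,1]$ with density $e^{t-1}/(1-1/e)$ gives

$$(1-1/e)\,\mathbb E\,B_{S_t}(T)=\rho(1)-\rho(0)/e\le g^*-g(A)/e.$$

We have $\mathbb E|S_t|\le k$ and $B_S(T)\ge g(S\cup T)\ge0$. So conditioning on $|S_t|\le k/\eta$ multiplies this expectation by at most $1/(1-\eta)$.

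Thus, for every distribution on $T$, some $S\subseteq V$ of the allowed size satisfies (8) on average. By the minimax theorem, some distribution on such $S$ satisfies (8) on average for every $T$. Each $B_S$ is an affine function with $n+1$ coefficients. By Carathéodory's theorem, a support of size $n+2$ suffices. ■

For each $A\in\mathcal E$, build a tree with $\ell=\lceil1/\eta\rceil$ levels and root $U$. The children of a node $V$ are the sets $V\setminus D$, for $S\in\mathcal S(A,V)$ and $D\subseteq S\setminus A$. Let $Q$ contain $\mathcal E$, every $S\in\mathcal S(A,V)$ at every node, and all one-element extensions of these $S$. A node has at most $(n+2)2^{k/\eta}$ children, so $|Q|\le\Gamma|\mathcal F|^\sigma$.

Let $g'\in\mathcal K$ agree with $g$ on $Q$, and let $T\in\mathcal F$. Lemma 6, applied to $g'$, gives $A\subseteq T$ in $\mathcal E$ with $g(A)=g'(A)\ge\sigma g'(T)$. Descend the tree of $A$: at level $i$, choose $S_i$ satisfying (8) and remove $S_i\setminus T$. The sets $S_i\setminus T$ are pairwise disjoint, so submodularity and non-negativity give

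$$\sum_{i=1}^\ell\big[g'(T\cup S_i)-g'(T)\big]\ge g'\Big(T\cup\bigcup_iS_i\Big)-g'(T)\ge-g'(T).$$

Hence some $i$ has $B_{S_i}(T)\ge g'(T\cup S_i)\ge(1-\eta)g'(T)$. By (8) and (7),

$$g^*\ge\big[(1-\eta)^2(1-1/e)+\sigma/e\big]\,g'(T)\ge\alpha g'(T).$$

So $Q$ is an $\alpha$-proof.

### 3.2 Lower Bound

We use a weighted, continuous form of the hard instance of Nemhauser and Wolsey (1978). We may assume $q>\varepsilon$. Reset $\eta=\varepsilon/7$, and put $b=q-6\eta$ and $u_0=1+\ln(1/\eta)$. Define

$$\varphi(u)=\begin{cases}u,&u\le b,\\ 1-(1-b)e^{-(u-b)/(1-b)},&u\ge b,\end{cases}\qquad G(s,y)=\begin{cases}\varphi(s+y),&0\le s\le b,\\ 1-(1-s)e^{-y/(1-b)},&b\le s\le1.\end{cases}$$

The function $\varphi$ is increasing and concave. It satisfies $\varphi(1)=\alpha-6\eta/e<\alpha(1-\eta)$ and $\varphi(u_0)\ge1-\eta$.

The function $G$ is continuously differentiable for $y\ge0$. Both partial derivatives equal $\varphi'(s+y)$ for $s\le b$. For $s\ge b$ they are $\varphi'(b+y)$ and $\frac{1-s}{1-b}\varphi'(b+y)$. They are thus non-negative and non-increasing in both variables.

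Consequently, for any non-negative weights $x$ and any $T$ with $x(T)\le1$, the following functions are monotone and submodular, since truncation preserves both properties:

$$g_0(S)=\min\{\varphi(x(S)),1-\eta\},\qquad g_T(S)=\min\{G(x(S\cap T),x(S\setminus T)),1-\eta\}. \tag{9}$$

Suppose all feasible sets have $x$-weight at most $1$. Call $T\in\mathcal F$ *heavy* if $x(T)\ge1-\eta$. Then:

- **(a)** For heavy $T$, the function $g_T$ is an $\alpha$-rival of $g_0$. Indeed, $g_T(T)=1-\eta$ and $g_0^*\le\varphi(1)$.
- **(b)** We have $g_T(S)=g_0(S)$ if $x(S\cap T)\le b$ or $x(S)\ge u_0+1$. In the second case both values are $1-\eta$.

We may assume $\eta W\ge5k+\ln(4n)$, since otherwise $|\mathcal F|\le\Gamma$ by (6). Take $x=w/W$. By (6), at most $e^W/(4n)$ feasible sets are not heavy. By Lemma 5, at least $e^W/(4n)$ are heavy.

Fix $S$ with $x(S)<u_0+1$, and put $\theta=(u_0+1)/\eta$. At most $5ke^\theta$ elements have $w_j\le\theta$, and $S$ contains at most $\eta W$ others. So $|S|\le\eta W+O(k)$.

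A feasible $T$ with $x(S\cap T)>b$ is determined by $S\cap T$ and by $T\setminus S$, which has $w$-weight at most $(1-b)W$. By (6), there are at most $2^{|S|}e^{(1-b)W+5k}$ such $T$. With (b), a uniformly random heavy $T$ therefore satisfies, for every $S$,

$$\Pr[g_T(S)\ne g_0(S)]\le\Gamma e^{-(b-\eta)W}\le\Gamma|\mathcal F|^{-(q-\varepsilon)}.$$

Now (a) and (4) give the lower bound in (5). This completes the proof of Theorem 3. ■

**Remark.** FS can be far from this curve. Under the constraint $|S|\le k$, let $g(S)=\sum_{i=0}^{|S|-1}\max\{k-i,0\}$. At a state with $t=k-|S|$, every critically admissible heuristic is at least $t^2$, while $g^*-g(S)=t(t+1)/2$. For fixed $\alpha>1/2$, all states with $t>1/(2\alpha-1)$ thus have priority above $g^*$. FS expands all of them, which is at least $|\mathcal F|/n^{O(1)}$ states.

## 4 Individual Instances

One might hope for a single search whose cost on each $g$ is comparable to $C_\alpha(g)$. This is impossible, even when the solution is given and only the proof is missing.

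**Theorem 4.** *For every $\varepsilon\in(0,1)$ there is a $c$ such that the following holds. Let $\mathcal K$ be the non-negative monotone submodular functions, let $\mathcal F=\{S:|S|\le k\}$ with $n\ge ck$ even, and let $q(\alpha)>\varepsilon$. There is a family of objectives such that:*

1. *one fixed set is $(1-\varepsilon)$-optimal for all of them;*
2. *each has a $(1-\varepsilon)$-proof of size at most $n+1$, consisting of a single modular bound;*
3. *every $\alpha$-safe algorithm makes at least $|\mathcal F|^{q(\alpha)-\varepsilon}$ expected queries on one of them.*

**Proof:** Put $\eta=1/\lceil8/\varepsilon\rceil$, and define $b,u_0,\varphi,G$ from $\eta$ as in Section 3.2. Split $U$ into halves $U_1$ and $U_2$. Let $x_j=1/k$ on $U_1$ and $x_j=\eta/k$ on $U_2$, and define $g_0$ and $g_T$ by (9).

*The objectives.* Let $\hat\varphi$ equal $\varphi$ on $[1,\infty)$, and equal the tangent $\varphi(1)+(u-1)/e$ on $[0,1]$. Then $\hat\varphi'=\min\{\varphi',1/e\}$. The difference $\hat\varphi-\varphi$ is non-increasing, lies in $[0,1]$, and vanishes for $u\ge1$. For $0\le s\le\eta+3$ and $y\ge0$, put

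$$J(s,y)=(1-z)\varphi(u)+z\hat\varphi(u),\qquad u=\min\{s,\eta\}+y,\quad z=\max\{s-\eta,0\}/3.$$

The derivative $J_y=(1-z)\varphi'(u)+z\hat\varphi'(u)$ is non-negative and non-increasing in both variables. The derivative $J_s$ equals $\varphi'(u)$ for $s<\eta$ and $(\hat\varphi-\varphi)(u)/3$ for $s>\eta$. Its jump at $s=\eta$ is downward, because $\varphi'(u)\ge1/e>1/3$ for $u\le1$. So $J_s$ is also non-negative and non-increasing in both variables.

For $H\subseteq U_2$ of size $k+3k/\eta$, we have $x(H)=\eta+3$, and

$$f_H(S)=\min\{J(x(S\cap H),x(S\setminus H)),1-\eta\}$$

is monotone and submodular. These functions form the family.

*The short proof.* Reveal $f_H$ on $H$ and its one-element extensions. We have $f_H(H)=\hat\varphi(\eta)$ and $f_H(j|H)\le1/(ek)$. So every consistent $g'\in\mathcal K$ has

$$g'^*\le\hat\varphi(\eta)+1/e=\varphi(1)+\eta/e.$$

Every $k$-subset of $U_1$ has value $\varphi(1)\ge1-1/e$. This proves claims 1 and 2.

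*The lower bound.* We have $f_H(S)=g_0(S)$ unless $|S\cap H|>k$ and $x(S)<u_0+4$. The last condition implies $|S|=O(k)$. A uniform $m$-subset of either half meets a fixed $S$ in more than $t$ elements with probability at most $2^{|S|}(2m/n)^t$.

Let $H$ be uniform, and let $T$ be a uniform $k$-subset of $U_1$. For every $S$, both $\Pr[f_H(S)\ne g_0(S)]$ and, by (b), $\Pr[g_T(S)\ne g_0(S)]$ are then at most

$$p=2^{O(k)}(k/n)^{bk}.$$

Since $b\ge q-3\varepsilon/4$ and $|\mathcal F|\le(en/k)^k$, a large enough $c$ gives $1/p\ge8|\mathcal F|^{q-\varepsilon}$.

By (a), (4) and Lemma 1, an $\alpha$-safe algorithm makes at least $1/p-1\ge\lfloor1/(2p)\rfloor$ queries on $g_0$. With probability at least $1/2$, its first $\lfloor1/(2p)\rfloor$ queries receive the same answers from $f_H$. Its expected cost on a random $f_H$ is therefore at least $1/(8p)$. ■

## 5 Related Work

The closest earlier trade-off is that of Nemhauser and Wolsey (1978), who matched partial enumeration with a query lower bound for monotone objectives under a fixed cardinality bound. The exponent $q(\alpha)$ is the limiting form of their result. Theorem 3 establishes it for each matroid and knapsack separately, and for non-monotone objectives on matroids. Feige et al. (2011), Vondrák (2013) and Jiang et al. (2026) prove exponential lower bounds for particular constraints without determining the exponents. Chen et al. (2026) use linear programming duality to characterize the polynomial threshold for non-monotone objectives under matroids and knapsacks. To our knowledge, no earlier result characterizes the query cost for every constraint and every ratio.

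Rubinstein and Zhao (2022) gave a fixed-parameter algorithm for non-monotone objectives, and our use of disjoint sets in Section 3.1 follows theirs. Inamdar (2026) obtains ratio $1-1/e-\varepsilon$ in fixed-parameter time for matroid intersections, extending a single-matroid result that he attributes to Nematollahi, Vladu and Zhao.

Balkanski et al. (2021) and Chakrabarty and Cote (2023) compute particular instance-specific upper bounds on $g^*$. Theorem 4 limits every such method in the value oracle model. It also contrasts with the instance-wise optimality of $A^*$ among equally informed graph searches (Dechter and Pearl, 1985).

Definitions 2 and 3 adapt certificate complexity and its randomized version (Nisan, 1991; Aaronson, 2008). For general search problems, short certificates can be exponentially hard to find (Lovász et al., 1995). Convexity of the class of objectives is what prevents this in Theorem 1. The separation step in Lemma 4 is the theorem of Fan et al. (1957), and absorbing a perturbation into a strictly submodular function is a standard device.

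The proof of Theorem 2 combines this device with the information and minimax arguments of Russo and Van Roy (2016) and Bubeck et al. (2015). Foster et al. (2022) give a related characterization of regret for convex model classes. Krieg (2026) compares deterministic and randomized optimization over convex classes closed under negation. There the error grows by a factor quadratic in the number of queries, whereas our loss $\varepsilon$ is independent of that number.

## 6 Conclusion

Under every down-closed constraint, the number of evaluations needed to guarantee a ratio equals the number needed to prove the corresponding bound on the optimum, up to a polynomial factor and a loss of $\varepsilon$. To design a query-optimal algorithm it therefore suffices to exhibit short proofs with the objective in full view, as we did for non-monotone objectives on matroids.

Two questions remain. One is when the batches and bounds of MFS can be computed in time comparable to its number of queries. The other is the value of $C_\alpha$ when $\log|\mathcal F|=O(k)$, as in the unconstrained problem. There Theorems 1 and 2 apply, but Theorem 3 gives no information.
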